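# Parities Are Hard to Learn From Noisy Examples Unless Lattice Problems Are Easy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, classification noise, parity functions, learning with errors, worst-case hardness

**Abstract.** Can a little random noise make an easy learning problem hard? Angluin and Laird asked this in 1988. Parity functions are the standard candidate, but the evidence for their hardness has come from restricted models of computation, or from assumptions that themselves concern noisy binary equations. We derive it from the worst-case hardness of lattice problems. If parities can be learned in polynomial time in the distribution-free model, even weakly, at any one positive constant noise rate, then the length of the shortest vector in every $\ell$-dimensional lattice can be approximated within a polynomial factor in classical time $2^{\tilde O(\ell^{2/3})}$ and quantum time $2^{\tilde O(\ell^{1/2})}$. Nearly the same conclusion holds for noise rates as small as $2^{-(\log n)^c}$. The main tool converts Gaussian errors in modular equations into label errors that are independent of the example.

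## 1. Introduction

Angluin and Laird (1988) showed that independent errors in the labels add only moderately to the number of examples a learner needs. They left as a major open question whether such errors, at a reasonable rate, can make a computationally feasible problem infeasible.

Parity functions are believed to be an example. Gaussian elimination learns them from correct data (Helmbold, Sloan, & Warmuth, 1992), and no polynomial-time method is known for noisy data. But to assume that none exists is to assume the answer. In this paper we deduce the answer from a standard worst-case assumption that mentions neither noise nor learning.

The rest of this section states the result, explains the main difficulty, and reviews earlier work.

### 1.1 Learning with classification noise

A *parity* is a linear function $f:\mathbb F_2^n\to\mathbb F_2$. Under *classification noise* of rate $\eta<1/2$, the learner receives independent pairs $\langle x,y\rangle$. Here $x$ is drawn from an unknown distribution $D$, and $y$ differs from $f(x)$ with probability $\eta$, independently of $x$. The learner may be told $\eta$.

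An algorithm *weakly learns* a class in time $T$ if, for every target and every $D$, with probability at least $2/3$ it outputs within $T$ steps a circuit $h$ satisfying
$$\Pr_D[h(x)\ne f(x)]\le 1/2-1/T.$$
This asks much less than *pac*-identification.

An instance of GapSVP is a basis of an $\ell$-dimensional lattice and a number $\rho$. The task is to decide whether the shortest nonzero vector has length at most $\rho$ or more than $\ell^{c_*}\rho$, where $c_*$ is an absolute constant fixed in Section 3.4. The best known classical algorithms take time $2^{\Theta(\ell)}$. Running times for GapSVP omit a factor polynomial in the input length. Logarithms are to base two, and $\tilde O$ hides polylogarithmic factors.

**Theorem 1**

(a) If parities are weakly learnable in polynomial time at some constant noise rate $\eta\in(0,1/2)$, then GapSVP can be solved in randomized time $2^{\tilde O(\ell^{2/3})}$ and in quantum time $2^{\tilde O(\ell^{1/2})}$.

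(b) For each $\gamma>0$ there is a $c>0$ such that a polynomial-time weak learner at noise rate $2^{-(\log n)^c}$ gives randomized time $2^{O(\ell^{2/3+\gamma})}$ and quantum time $2^{O(\ell^{1/2+\gamma})}$.

(c) There is a constant $C'$ such that, if GapSVP has no randomized $2^{o(\ell)}$-time algorithm, then parities are not weakly learnable in time $n^{\log n/(\log\log n)^{C'}}$ at any positive constant noise rate.

The hard distribution is explicit: draw a uniform bit string and list the values of its monomials up to a given degree.

### 1.2 An example: Rounding

Lattice problems reduce to *learning with errors* (LWE), in which one sees pairs $(a,b)$ with $a$ uniform in $\mathbb Z_q^d$ and $b=a\cdot s+e$ for a small Gaussian error $e$ (Regev, 2009). Given such a pair, toss a fair coin $y$, put $t=b+q/4+yq/2$, and present $(a,t)$ with label $y$.

The label usually equals the leading bit of $t-a\cdot s$. When $q$ is a power of two, that bit is a polynomial over $\mathbb F_2$ of degree at most $q/2$ in the bits of the example. For $q$ slightly larger than $\sqrt d$, it is therefore a parity of $2^{\tilde O(\sqrt d)}$ monomials. A learner running in time polynomial in this number would be far faster than known algorithms for LWE.

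Unfortunately the noise is of the wrong kind. The label is reliable when $t-a\cdot s$ is far from the points where the leading bit changes, and nearly random when it is close to them. This is the example-dependent noise of Vapnik, which Angluin and Laird distinguish from their own. A learner for classification noise need not succeed on it.

We need examples adjacent to the boundary to be just as reliable as all the others, although the error $e$ is much larger than the distance between adjacent points.

### 1.3 Related research

Kearns (1998) proved that parities cannot be learned efficiently from statistical queries. Blum, Kalai, and Wasserman (2003) showed that this model does not capture all noise-tolerant algorithms. The hardness of learning parity with noise under the uniform distribution (LPN) became a cryptographic assumption with Blum, Furst, Kearns, and Lipton (1993).

The known worst-case reductions to LPN start from problems about binary codes. Brakerski, Lyubashevsky, Vaikuntanathan, and Wichs (2019) reach noise rate $1/2-1/\mathrm{poly}(n)$ from a promise decoding problem. Yu and Zhang (2021) reach constant noise from the subexponential hardness of such a problem. Aggarwal et al. (2026) and Geier and Vasudevan (2026) reach inverse-polynomial noise from a joint assumption on a code and its dual. These results yield the uniform distribution, which ours does not, but each assumes that some form of noisy binary linear algebra is already hard.

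The closest precedent for our method is Yu and Zhang's observation that LWE implies hardness for an analogue of LPN over large fields, with noise rate close to one. We know of no earlier derivation, from ordinary LWE or worst-case lattice problems, of hardness for binary parities at a constant rate of classification noise.

Passing to monomials is the linearization of Arora and Ge (2011). Diakonikolas, Kane, Manurangsi, and Ren (2022) and Tiegel (2023) combine it with LWE to prove hardness for halfspaces under example-dependent noise. Vardi (2026) obtains LWE-based lower bounds for $\mathbb F_2$-polynomials without noise, where the bounds cannot exceed the cost of elimination. Our averaging over sublattices is a device from the geometry of numbers (Rogers, 1947).

## 2. From Gaussian errors to classification noise

We may take $K$ equations at once, multiply them by an invertible matrix $M$, and add a vector $c$. The coefficients remain uniform and reveal nothing about $M$ or $c$, while the error vector $e$ becomes $c+Me$. In this section we show that a suitable random choice of $(M,c)$ overcomes the difficulty of Section 1.2.

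Let $q$ be a power of two, let $K\ge4$, and put
$$Z=K\log q,\qquad G=(q^{-1}\mathbb Z/\mathbb Z)^K,\qquad \omega=(1/2,0,\ldots,0).$$
Thus $|G|=2^Z$. Let $\psi$ be the distribution on $q^{-1}\mathbb Z/\mathbb Z$ with
$$\psi(x)\ \propto\ \sum_{j\in\mathbb Z}\exp(-\pi(x+j)^2/\beta^2).$$

**Theorem 2** There is a constant $C_0$ with the following property. Suppose that $Z^{C_0}/q\le\beta\le Z^{-C_0}$. A randomized algorithm running in time $2^{O(Z)}$ outputs a table of a function $\phi:G\to\{0,1\}$ such that, with probability at least $0.98$:

(i) $\phi(u+\omega)=1-\phi(u)$ for all $u$.

(ii) For some distribution on pairs $(M,c)\in GL_K(\mathbb Z_q)\times G$, and independent $e\sim\psi^K$,
$$\Pr[c+Me=u]=\frac{2}{|G|}\cdot\begin{cases}1-2^{-K}&\text{if }\phi(u)=0,\\ 2^{-K}&\text{if }\phi(u)=1.\end{cases}\tag{1}$$

The proof has three parts. First, an approximate solution can be corrected to an exact one. Second, a Gaussian bump can be approximately produced however narrow it is, provided it is in general position with respect to the integer lattice. Third, if the rounding boundary is crumpled at random, each side of it is nearly a positive combination of such bumps.

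Throughout, $\delta=Z^{-C_1}$, where $C_1\ge3$ is a constant chosen at the end of the proof. We then take $C_0\ge7C_1$ sufficiently large. The hypothesis forces $q\ge Z^{2C_0}$, so we may assume that $Z$ exceeds any given function of $C_1$. Constants in $O(\cdot)$ do not depend on $C_1$.

### 2.1 Which distributions can be produced?

Call a function on $G$ *producible* if it is a nonnegative combination of the probability mass functions of the variables $c+Me$. If $\nu\ge0$ on $G$ and $F$ is an integer matrix of odd determinant, then
$$u\mapsto(\nu*\psi^K)(Fu)=\sum_{v\in G}\nu(v)\Pr[F^{-1}(v+e)=u]\tag{2}$$
is producible, the inverse being taken modulo $q$. In particular, nonnegative constants are producible.

Write $\chi(x)=\exp(2\pi ix)$. For $f(u)=\sum_{\xi\in\mathbb Z_q^K}\hat f(\xi)\chi(\xi\cdot u)$, let $\|f\|_G=\sum_\xi|\hat f(\xi)|$. Note that $\|f\|_G\le2^Z\max|f|$. For a function on $\mathbb R^K/\mathbb Z^K$, let $\|f\|$ be the corresponding sum over $\xi\in\mathbb Z^K$. Its restriction to $G$ satisfies $\|f\|_G\le\|f\|$.

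Put $L=\lfloor1/\beta\rfloor$. By Poisson summation, convolution with $\psi$ multiplies the frequency $k$ by
$$\psi_k=\frac{\sum_j\exp(-\pi\beta^2(k+jq)^2)}{\sum_j\exp(-\pi\beta^2j^2q^2)}.$$
Since $\beta q\ge Z^{C_0}$, for $|k|\le L$ we have
$$|\psi_k-\exp(-\pi\beta^2k^2)|\le2^{-Z^3},\qquad\text{and hence}\qquad\psi_k\ge1/30.\tag{3}$$

Call a frequency *tame* if it is congruent modulo $q$ to $kb$, where $0\le k\le L$ is an integer and the integer vector $b$ has an odd entry. A function is tame if all the frequencies occurring in it are tame. For real $f$, define
$$\operatorname{dist}(f)=\inf\{\|f-g\|_G:\ g\text{ is producible and tame}\}.$$
This functional is subadditive, positively homogeneous, and at most $\|f\|_G$. Its value at a nonnegative combination or integral of functions is therefore at most the same combination of their values.

**Lemma 1** If $\phi$ satisfies (i) and $\operatorname{dist}(1-\phi)<2^{-K}/30$, then $\phi$ satisfies (ii).

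PROOF: We first show that $h+30\|h\|_G$ is producible for every real tame $h$. Such an $h$ is a sum of terms $\alpha\cos(2\pi k\,b\cdot u+\theta)$, with $k$ and $b$ as above, whose amplitudes $\alpha\ge0$ total $\|h\|_G$. For each term, choose $F$ of odd determinant with first row $b$, and let
$$\nu(v)=30\alpha+(\alpha/\psi_k)\cos(2\pi kv_1+\theta).$$
By (3), $\nu\ge0$. The function (2) is then the given term plus $30\alpha$, as required.

By (i), every nonzero frequency of $1-\phi$ has an odd first entry, so $1-\phi$ is tame. Write $1-\phi=g+h$, with $g$ producible and tame and $\|h\|_G<2^{-K}/30$. Then $h$ is tame, so $1-\phi+\tau$ is producible for every $\tau\ge2^{-K}$. Taking $\tau=2^{-K}/(1-2^{1-K})$ and normalizing gives (1). ■

### 2.2 How narrow can a bump be?

For $c\in\mathbb R^K$ and an invertible real matrix $B$ of operator norm at most $1/Z$, define the *bump*
$$g(u)=\sum_{z\in\mathbb Z^K}\exp(-\pi|B^{-1}(u+z-c)|^2).$$
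Put $w=|\det B|^{1/K}$ and $|\xi|_B=|B^T\xi|$. In this subsection, lengths of frequencies are measured by $|\cdot|_B$. Poisson summation gives
$$\hat g(\xi)=w^K\exp(-\pi|\xi|_B^2)\,\chi(-\xi\cdot c),\qquad\|g\|=\sum_z\exp(-\pi|B^{-1}z|^2)\le2.$$

A nonzero integer vector is *short* if its length is less than $\delta^5$. For a sublattice $\Lambda\subseteq\mathbb Z^K$ of index $P$, let
$$g_\Lambda(u)=P\sum_{\xi\in\Lambda}\hat g(\xi)\chi(\xi\cdot u).$$
This is the sum of $P$ translates of $g$, one of which is $g$ itself.

**Lemma 2** If $P$ is odd, $Pw^K\le1$, and $\Lambda$ contains no short vector, then $\operatorname{dist}(g_\Lambda)\le\delta^K$.

PROOF: By the transference theorem of Banaszczyk (1993), if a $K$-dimensional lattice has minimum length at least $\lambda$, its dual contains $K$ independent vectors of length at most $K/\lambda$. The dual then has a basis of vectors of length at most $K^2/\lambda$.

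Apply this to $B^T\Lambda$, and let the rows of $F$ be the corresponding basis of $\Lambda$. Coordinates in this basis are inner products with the dual basis vectors. Hence
$$|F^Tk|_B\ge\delta^5K^{-5/2}|k|\ge\delta^6|k|\qquad\text{for all }k\in\mathbb R^K.$$

Define
$$\nu(v)=Pw^K\sum_{k\in\mathbb Z^K}\exp\big(-\pi(|F^Tk|_B^2-\beta^2|k|^2)\big)\,\chi(k\cdot(v-Fc)).$$
Since $\beta\le\delta^7$, the quadratic form here is positive definite, so $\nu\ge0$ by Poisson summation. The $k$th coefficient has modulus at most $\exp(-2\delta^{12}|k|^2)$. Also
$$\sum_k\exp(-\delta^{12}|k|^2)\le(3\delta^{-6})^K\le2^{Z^2}.$$
Thus $\|\nu\|\le2^{Z^2}$, and the coefficients with $|k|_\infty>L$ have total modulus at most $2^{Z^2}\exp(-\delta^{-2})\le2^{-Z^3}$.

Delete those terms and add $2^{-Z^3}$. The result is still nonnegative, so (2) turns it into a producible function. The frequencies of this function are $F^Tk$ with $|k|_\infty\le L$. They are tame, as we see by factoring the largest power of two out of $k$ and using that $\det F=\pm P$ is odd. By (3), the function differs from $g_\Lambda$ in norm by at most $(2+K2^{Z^2})2^{-Z^3}\le\delta^K$. ■

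Call a bump *regular* if every nonzero integer vector has length at least $\delta w$. For a regular bump, a random sublattice spreads the unwanted translates into a low, nearly constant background.

**Lemma 3** Every regular bump satisfies $\operatorname{dist}(g)\le11\delta^K$.

PROOF: If $w\ge\delta^2$, apply Lemma 2 with $\Lambda=\mathbb Z^K$. Otherwise choose a prime $P$ with
$$(\delta/w)^K\le P\le2(\delta/w)^K.$$
Then $P\ge\delta^{-K}$, so $P$ is odd.

Choose $z$ uniformly in $\mathbb F_P^K$, and let $\Lambda=\{\xi:z\cdot\xi\equiv0\pmod P\}$. Call $z$ *bad* if $z=0$ or $\Lambda$ contains a short vector. Let $\bar g$ be the expectation of the function that equals $0$ for bad $z$ and $g_\Lambda$ otherwise. By Lemma 2, $\operatorname{dist}(\bar g)\le\delta^K$.

A vector outside $P\mathbb Z^K$ lies in $\Lambda$ with probability exactly $1/P$. Therefore
$$\|g-\bar g\|\le P\sum_{\xi\in P\mathbb Z^K}|\hat g(\xi)|+\sum_{\xi\notin P\mathbb Z^K}|\hat g(\xi)|\Pr[z\text{ is bad}\mid\xi\in\Lambda].$$
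We bound four groups of terms. We use the packing bound: a lattice of minimum length at least $\lambda$ has at most $(3\rho/\lambda)^K$ nonzero points of length at most $\rho$.

*Multiples of $P$.* The lattice $P\mathbb Z^K$ has minimum length at least $P\delta w\ge\delta^{3-K}\ge1/\delta$. Its contribution is at most
$$Pw^K\Big(1+\sum_{j\ge1}(3j+3)^K\exp(-\pi j^2/\delta^2)\Big)\le4\delta^K.$$

*Other vectors longer than $1/\delta$.* These contribute at most
$$w^K\sum_{j\ge1}\Big(\frac{3j+3}{\delta^2w}\Big)^K\exp(-\pi j^2/\delta^2)\le\delta^K.$$

*Other vectors parallel to a short vector.* Each has the form $j\zeta$, where $j\ge1$ and $\zeta$ is a nonzero integer vector with $|\zeta|_B\le\delta^5\min(1,\delta^{-6}/j)$. These contribute at most
$$w^K(3\delta^4/w)^K\sum_{j\ge1}\min(1,\delta^{-6}/j)^K\le(3\delta^4)^K\cdot2\delta^{-6}\le\delta^K,$$
where we used $K\ge4$.

*The remaining vectors.* We claim that such a $\xi$ and any short $\zeta$ are linearly independent modulo $P$. They are independent over $\mathbb R$. If they were dependent modulo $P$, they would generate a sublattice of index at least $P$ in the lattice of integer points of their plane. That plane lattice would have determinant at most $|\xi|_B|\zeta|_B/P\le\delta^4/P$. Its minimum length is at least $\delta w$, so its determinant is at least $(\delta w)^2/2$. This gives $P\le2(\delta/w)^2$, contradicting the choice of $P$.

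Given $\xi\in\Lambda$, each short vector therefore lies in $\Lambda$ with probability $1/P$. It follows that
$$\Pr[z\text{ is bad}\mid\xi\in\Lambda]\le P^{1-K}+(3\delta^4/w)^K/P\le2\delta^K.$$
Since $\|g\|\le2$, this group contributes at most $4\delta^K$. Altogether $\|g-\bar g\|\le10\delta^K$. ■

### 2.3 Choosing the rule

Ordinary rounding has a boundary perpendicular to an integer vector, and thin bumps lying along such a boundary are not regular. We therefore tilt the boundary at random, piece by piece.

Take the standard triangulation of $\mathbb R^K$ with vertex set $\frac14\mathbb Z^K$. The vertices of a simplex are obtained by starting at a grid point and increasing each coordinate by $1/4$, in some order. There are $4^KK!$ simplices modulo $\mathbb Z^K$.

Let $\Gamma=\mathbb Z^K+\mathbb Z\omega$. For each class of vertices modulo $\Gamma$, independently choose a displacement uniformly from $[-\frac1{16K},\frac1{16K}]^K$. The vertices of any one simplex belong to distinct classes. Extend the displacements affinely on each simplex to a function $p$. Choose $p_*$ uniformly in $[0,1)^K$, and put
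$$\Psi(x)=x+p(x)+p_*.$$

Every entry of the derivative of $p$ is at most $1/(2K)$ in absolute value, so $p$ is $\frac12$-Lipschitz. By the contraction principle, $\Psi$ is a homeomorphism. It commutes with translation by $\Gamma$. The images of the simplices, which we call *cells*, are simplices that tile $\mathbb R^K$. Define
$$\phi(u)=\lfloor2x_1\rfloor\bmod2,\qquad\text{where }x=\Psi^{-1}(u).$$
This function is $\mathbb Z^K$-periodic, is constant on the interior of each cell, and satisfies (i).

Let $\mathcal E$ be the event that every point of $G$ has all its barycentric coordinates at least $2^{-2Z}$ in its cell. Because of the uniform shift $p_*$,
$$\Pr[\text{not }\mathcal E]\le2^Z\cdot K(K+1)2^{-2Z}\le0.01.$$

We next express a step function through Gaussians. Let
$$S(x)=\frac1\kappa\int_{1/2}^{2^{2Z+1}}\exp(-\pi Z^4(\sigma x-1)^2)\frac{d\sigma}\sigma,\qquad\kappa=\int_{1/2}^{3/2}\exp(-\pi Z^4(y-1)^2)\frac{dy}y.$$
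Since $\kappa\ge1/(2Z^2)$, the measure $d\sigma/(\kappa\sigma)$ has total mass $W=O(Z^3)$, and $0\le S\le W$. Moreover,
$$1\le S(x)\le1+W\exp(-\pi Z^4/4)\qquad(2^{-2Z}\le x\le1),\tag{4}$$
$$S(x)\le W\exp(-\pi Z^4(1+|x|/2)^2)\qquad(x\le0).\tag{5}$$
For (4), substitute $y=\sigma x$. For (5), use $\sigma\ge1/2$.

For a cell $\Delta$ with vertices $v_0,\ldots,v_K$ and barycentric coordinate functions $\lambda_0,\ldots,\lambda_K$, put $H_\Delta(u)=\prod_iS(\lambda_i(u))$. Let $H$ be the sum of $H_\Delta$ over all cells on whose interior $\phi=0$.

**Lemma 4** If $\mathcal E$ occurs, then $\|1-\phi-H\|_G\le2^{Z-Z^3}$.

PROOF: Fix a representative $u$ of a point of $G$. For the cell containing $u$, (4) gives $|H_\Delta(u)-1|=O(KW\exp(-\pi Z^4/4))$.

For any other cell, $\mu=-\min_i\lambda_i(u)$ is positive. Cells have diameter at most $\sqrt K$, so
$$|u-v_0|\le\sqrt K\sum_i|\lambda_i(u)|\le\sqrt K(1+2K\mu)\le4K^{3/2}(1+\mu/2).$$
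Hence $(1+\mu/2)^2\ge\frac12+|u-v_0|^2/(32K^3)$, and (5) gives
$$H_\Delta(u)\le W^{K+1}\exp(-\pi Z^4/2-|u-v_0|^2).$$
The sum of these bounds over all cells is at most $Z^{O(K)}\exp(-\pi Z^4/2)$. Thus $|1-\phi-H|\le2^{-Z^3}$ on $G$, and the lemma follows. ■

**Lemma 5** The expectation of $\operatorname{dist}(H)$ is at most $(Z^{C_2}\delta)^K$, for an absolute constant $C_2$.

PROOF: Expanding the product expresses $H_\Delta$ as an integral, over $\sigma=(\sigma_0,\ldots,\sigma_K)$, of
$$\exp\Big(-\pi Z^4\sum_{i=0}^K(\sigma_i\lambda_i(u)-1)^2\Big).$$
Completing the square writes this as $\theta\exp(-\pi|B^{-1}(u-c)|^2)$, with $0<\theta\le1$ and
$$|B^{-1}x|^2=Z^4\sum_{i=0}^K\sigma_i^2\lambda_i'(x)^2.$$
Here $\lambda_i'$ is the linear part of $\lambda_i$. We check below that $B$ has operator norm at most $1/Z$. Summing over integer translates then shows that $H$ is a nonnegative combination of bumps, of total weight at most $4^KK!\,W^{K+1}=Z^{O(K)}$.

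Fix $\sigma$ and a simplex of the original triangulation. We bound the probability that the corresponding bump is irregular.

Number the vertices so that $\sigma_0$ is the smallest scale, and let $V$ have columns $v_i-v_0$. Its entries are at most $1/2$ in absolute value, so its operator norm is at most $K/2$. The rows of $V^{-1}$ are the gradients of $\lambda_1,\ldots,\lambda_K$. They have length at most $4\sqrt2$ before the displacement, and hence at most $12$ after it.

Put $B_0=Z^{-2}V\operatorname{diag}(1/\sigma_1,\ldots,1/\sigma_K)$. Since $\lambda_0'=-\sum_{i\ge1}\lambda_i'$, the Cauchy–Schwarz inequality gives
$$|B_0^{-1}x|^2\le|B^{-1}x|^2\le(K+1)|B_0^{-1}x|^2.$$
Equivalently, $B_0B_0^T/(K+1)\preceq BB^T\preceq B_0B_0^T$. Thus $B$ has operator norm at most $K/Z^2\le1/Z$. Also $w\le K/(Z^2\bar\sigma)$, where $\bar\sigma$ is the geometric mean of $\sigma_1,\ldots,\sigma_K$.

If the bump is irregular, some nonzero integer vector $\xi$ has $|B_0^T\xi|\le\sqrt{K+1}\,\delta w$, and so
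$$|\xi\cdot(v_i-v_0)|\le K^2\delta\,\sigma_i/\bar\sigma\qquad(1\le i\le K).\tag{6}$$
Since $\sigma_i/\bar\sigma\le2^{2Z+2}$, the bound on $V^{-1}$ forces $|\xi|_\infty\le2^{3Z}$.

Fix $\xi$, and condition on $p_*$ and $v_0$. The variables $\xi\cdot v_i$ are independent, with densities at most $8K/|\xi|_\infty$. The factors $\sigma_i/\bar\sigma$ have product one, so (6) has probability at most $(16K^3\delta/|\xi|_\infty)^K$. At most $2K(3j)^{K-1}$ integer vectors have $|\xi|_\infty=j$. Summing over $j\le2^{3Z}$ shows that the bump is irregular with probability at most $Z^{O(K)}\delta^K$.

A regular bump has $\operatorname{dist}(g)\le11\delta^K$, and every bump has $\operatorname{dist}(g)\le2$. Integrating over $\sigma$ and summing over the simplices completes the proof. ■

PROOF OF THEOREM 2: Take $C_1=C_2+3$. By Lemma 5 and Markov's inequality, $\operatorname{dist}(H)\le2^{-K}/100$ with probability at least $0.99$. If $\mathcal E$ also occurs, Lemma 4 gives $\operatorname{dist}(1-\phi)<2^{-K}/30$, and Lemma 1 gives (ii).

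On $\mathcal E$, for each $u\in G$, the first coordinate of $\Psi^{-1}(u)$ is at least $2^{-2Z}/4$ away from every multiple of $1/4$. Hence $O(Z)$ bits of each random number determine the table of $\phi$. Iterating the contraction computes it in time $2^{O(Z)}$. ■

## 3. Hardness of learning parities in the presence of noise

We use the decision form of LWE with a binary secret and few equations. Let $Q$ be a power of two with $d^2\le Q\le2^{\sqrt d}$, and put $m=2(d+1)\log Q$. An instance of $\mathrm{LWE}(d,Q)$ is a uniform matrix $A\in\mathbb Z_Q^{m\times d}$ together with a vector $b\in\mathbb Z_Q^m$.

- In the *planted* case, $b=As+e$ for some $s\in\{0,1\}^d$ and $e\in\mathbb Z^m$ with $|e|\le Q/m^2$.
- In the *null* case, $b$ is uniform and independent of $A$.

An algorithm solves the problem if it accepts with probability at least $1/2$ in the planted case and at most $1/4$ in the null case.

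Put $C=4C_0$. For large $d$ and $4\le K\le d^{1/C}$, let $\beta=(K\log d)^{-C_0}$, and let $q$ be the least power of two that is at least $4\sqrt d\,(\log d)/\beta$. Then $q\le d$, so $Z\le K\log d$ and the hypothesis of Theorem 2 holds. Finally put
$$N=K(d+1)\log q,\qquad r=Kq,\qquad n=(N+1)^r.$$
These choices give
$$\sqrt d\le\log n\le\sqrt d\,(K\log d)^C.\tag{7}$$

### 3.1 Motivation for the procedure R

An example will be a pair $(X,t)\in\mathbb Z_q^{K\times d}\times\mathbb Z_q^K$, written as $N$ bits. The target will be
$$f_s(X,t)=\phi\big((t+Xs)/q\big).$$
Theorem 2 lets us produce noisy examples of $f_s$ without knowing $s$. Although $\phi$ has a complicated boundary, the target still has low degree.

**Lemma 6** For every $\phi$ and $s$, the function $f_s$ is a polynomial of degree at most $r$ over $\mathbb F_2$.

PROOF: Before reduction modulo $q$, a coordinate of $t+Xs$ is a sum $Y$ of input bits, with repetitions. By Lucas's theorem, bit $i$ of $Y$ is $\binom Y{2^i}\bmod2$. This is the elementary symmetric polynomial of degree $2^i$ in the summands. Write $\phi$ as a multilinear polynomial in the bits of its argument. Each monomial then has degree at most $K\sum_{i<\log q}2^i<r$ in the input. ■

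The learner may ask for many more examples than we have equations. Lemma 8 in the Appendix supplies them. Given $(A,b)$ and guesses for the integers $|s|^2$ and $|e|^2$, it generates independent pairs $(a',b')\in\mathbb Z_q^d\times\mathbb Z_q$, each within statistical distance $O(d2^{-d})$ of the following *ideal* distribution.

- In the planted case with correct guesses, $a'$ is uniform, and $(b'-a'\cdot s)/q$ is independent of $a'$ with distribution $\psi$.
- In the null case with any guesses, $(a',b')$ is uniform.

### 3.2 Concise description of R

*Table 1.* The procedure R, given a learner with time bound $T$ and noise rate $\eta\ge2^{-K}$.

1. Compute $\phi$ by Theorem 2. By linear programming, find a distribution $\Pi$ on pairs $(M,c)$ that minimizes, to within $2^{-d}$, the $\ell_1$ distance between the two sides of (1).
2. For each possible value of $(|s|^2,|e|^2)$:
   - 2.1 To make an example, stack $K$ pairs from Lemma 8 into $(A',b')$. Draw $(M,c)$ from $\Pi$ and a fair bit $y$. Output, with label $y$,
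   $$X=-MA',\qquad t=Mb'+q(c+y\omega).$$
   - 2.2 Run the learner for at most $T$ steps on such examples, flipping each label independently with probability $(\eta-2^{-K})/(1-2^{1-K})$.
   - 2.3 Test its hypothesis on $4dT^2$ further examples from step 2.1. Accept if the fraction of agreements is at least $1/2+1/(2T)$.
3. Reject if no guess led to acceptance.

The linear program has size $q^{O(K^2)}d^{O(1)}\le n^{O(1)}$, and there are at most $(d+1)Q^2\le n^{O(1)}$ guesses. Thus R takes time $(nT)^{O(1)}$.

### 3.3 Proof of correctness of R

**Theorem 3** Let $2^{-K}\le\eta<1/2$ and $T\le2^{d/10}$. Suppose that polynomials of degree at most $r$ in $N$ variables over $\mathbb F_2$ are weakly learnable in time $T$ under the uniform distribution, with classification noise of rate $\eta$. Then R solves $\mathrm{LWE}(d,Q)$ in time $(nT)^{O(1)}$. The same conclusion follows if parities of $n$ variables are weakly learnable in time $T$ at this noise rate.

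PROOF: R uses at most $2^{d/4}$ examples in all. At a cost of $o(1)$ in probability, we may therefore suppose that the pairs from Lemma 8 are ideal, and that $\Pi$ satisfies (1) exactly whenever Theorem 2 succeeds.

In the null case, $(X,t)$ is uniform and independent of $y$. By Hoeffding's inequality, each test passes with probability at most $\exp(-2d)$. There are $2^{o(d)}$ tests, so R accepts with probability $o(1)$.

In the planted case, consider the correct guess, and suppose that Theorem 2 succeeds. By Lemma 7 below, step 2.1 produces uniform examples of $f_s$ with classification noise of rate $2^{-K}$. The flips in step 2.2 raise the rate to $\eta$. By Lemma 6, the learner succeeds with probability at least $2/3$. Its hypothesis then agrees with each test label with probability at least $1/2+7/(8T)$, so it passes except with probability at most $\exp(-d)$. Hence R accepts with probability at least $0.98\cdot\frac23-o(1)>\frac12$.

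For the last assertion, map $x\in\mathbb F_2^N$ to the tensor power $(1,x)^{\otimes r}\in\mathbb F_2^n$. Every polynomial of degree at most $r$ is a parity of these coordinates, so steps 2.2 and 2.3 can be run on the mapped examples. ■

**Lemma 7** With ideal planted pairs, and with $\phi$ and $\Pi$ as in Theorem 2, step 2.1 outputs a uniform $(X,t)$. Its label differs from $f_s(X,t)$ with probability $2^{-K}$, independently of $(X,t)$.

PROOF: Put $e'=(b'-A's)/q$ and $u=(t+Xs)/q$. Then $e'\sim\psi^K$ and
$$u=c+Me'+y\omega.$$
By (i) and (1), the pair $(u,y)$ has probability $(1-2^{-K})/|G|$ when $y=\phi(u)$, and $2^{-K}/|G|$ otherwise. So $u$ is uniform, and the event $y\ne\phi(u)$ has probability $2^{-K}$ and is independent of $u$.

Given $(M,c,e',y)$, the matrix $X$ is uniform, since $M$ is invertible. Hence $X$ is independent of $(u,y)$. The map $(X,u)\mapsto(X,t)$ is a bijection, which finishes the proof. ■

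### 3.4 Worst-case lattice problems

We need two published results. Write $\tilde b_i$ for the Gram–Schmidt vectors of a lattice basis $b_1,\ldots,b_\ell$.

**Fact A** There is a constant $c_*$ such that the following holds whenever $Q$ is a power of two with $\ell^{c_*}\le Q\le2^\ell$, and $d=2\ell\log Q$. GapSVP with factor $\ell^{c_*}$ reduces to $\mathrm{LWE}(d,Q)$ in quantum polynomial time. It reduces in randomized polynomial time if the input basis satisfies $|b_1|\le Q\min_i|\tilde b_i|$.

This is the following standard chain, with the relative error width set to a small enough inverse polynomial in $\ell$. Regev (2009) gives the quantum reduction to the search form of LWE, and Peikert (2009, Theorem 3.1) gives the classical one. Micciancio and Peikert (2012, Theorem 3.1) reduce search to decision for these moduli. Brakerski et al. (2013, Theorem 4.1) pass to binary secrets in dimension $d$. The last two steps enlarge the errors only polynomially, and rounding makes them integers.

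**Fact B** (Schnorr, 1987; Gama & Nguyen, 2008) Block reduction with block size $k$ finds a basis with
$$|b_1|\le k^{O(\ell/k+\log k)}\min_i|\tilde b_i|$$
in time $k^{O(k)}$ times a polynomial in the input length.

PROOF OF THEOREM 1: For the quantum bounds, take $Q$ polynomial in $\ell$, so that $d=O(\ell\log\ell)$. For the classical bounds in (a) and (b), first apply Fact B with $k\approx\ell^{2/3}$. This takes time $2^{\tilde O(\ell^{2/3})}$ and permits $\log Q=O(\ell^{1/3}\log\ell)$, so that $d=\tilde O(\ell^{4/3})$. In either case, Theorem 3 and Fact A turn a polynomial-time learner into an algorithm for GapSVP taking a further $n^{O(1)}$ steps.

For (a), choose a constant $K\ge4$ with $2^{-K}\le\eta$. By (7), $\log n=\tilde O(\sqrt d)$, which gives both bounds.

For (b), assume $\gamma<1/2$, and take $c=\gamma/(2C)$ and $K=\lceil d^c\rceil$. Then $\log n=\tilde O(d^{(1+\gamma)/2})$. In particular $\log n\le d$, so $2^{-K}\le2^{-(\log n)^c}$ as Theorem 3 requires. Substituting the two values of $d$ gives the bounds.

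For (c), take $K$ as in (a) and $k\approx\ell/\log^2\ell$. Block reduction takes time $2^{o(\ell)}$ and permits $d=O(\ell\log^3\ell)$. With $C'=2C+4$, a learner with the stated time bound has, by (7),
$$\log T=\frac{\log^2n}{(\log\log n)^{C'}}=O\Big(\frac d{\log^4d}\Big)=o(\ell).$$
Theorem 3 and Fact A then solve GapSVP in time $2^{o(\ell)}$. ■

## 4. Remarks

Under a standard worst-case assumption, the question of Angluin and Laird has an affirmative answer at every positive constant noise rate. The obstacle is purely computational: their Theorem 2 shows that $O(n)$ noisy examples determine a parity to constant accuracy. Our bound also holds for a uniformly random target, since adding a known random parity to the labels randomizes the target and leaves the noise unchanged.

For polynomials, Theorem 3 gives a separation under the uniform distribution. At degree $\sqrt N\,\mathrm{polylog}\,N$, elimination learns from correct examples in time $2^{\tilde O(\sqrt N)}$. For a sufficiently large polylogarithmic factor, the parameters in the proof of Theorem 1(c) rule out time $2^{N/(\log N)^6}$ at any positive constant noise rate, unless GapSVP has a $2^{o(\ell)}$-time algorithm.

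Our reductions take subexponential time, so polynomial hardness of lattice problems would not suffice. The classical conclusions need no quantum hardness assumption. They would be unaffected by a quantum algorithm such as the one claimed in the preliminary manuscript of Simon (2026).

Two questions remain. Our distribution on $\mathbb F_2^n$ is far from uniform, and we have not reduced lattice problems to LPN in its usual form. Also, repeated elimination tolerates a noise rate of order $(\log n)/n$, which leaves a gap below $2^{-(\log n)^c}$.

## Appendix: A sampling lemma

We adapt two familiar techniques: generating new equations by Gaussian combinations (Gentry, Peikert, & Vaikuntanathan, 2008), and switching the modulus (Brakerski et al., 2013).

A Gaussian of *width* $\rho$, real or discrete, has density or mass proportional to $\exp(-\pi|x|^2/\rho^2)$. Let $\Lambda\subset\mathbb R^j$ be a lattice whose dual has minimum length at least $\lambda$, and put $\rho_0=\sqrt j/\lambda$. We use the following facts (Regev, 2009, Lemma 2.11, Claim 3.8 and Corollary 3.10).

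- (G1) If $\rho\ge\rho_0$, all cosets of $\Lambda$ have the same Gaussian weight at width $\rho$, up to a factor $1\pm O(2^{-j})$.
- (G2) Let $x$ be a discrete Gaussian of width $\rho$ on a coset of $\Lambda$, and let $y$ be an independent real Gaussian of width $\rho'$. If $\rho^{-2}+|v|^2/\rho'^2\le\rho_0^{-2}$, then $x\cdot v+y$ is within statistical distance $4\cdot2^{-j}$ of a real Gaussian of width $(\rho^2|v|^2+\rho'^2)^{1/2}$.

**Lemma 8** With the parameters of Section 3, there is an expected polynomial-time sampler with the following property. With probability $1-o(1)$ over the instance $(A,b)$, its output, conditional on the instance, is within statistical distance $O(d2^{-d})$ of the ideal distribution of Section 3.1.

PROOF: Real numbers are handled to polynomially many bits of precision. There are three steps.

*New equations.* For nonzero $v\in\mathbb Z_Q^d$, each coordinate of $Av$ is uniform on a nontrivial subgroup of $\mathbb Z_Q$. It therefore has distance at least $Q/4$ from zero with probability at least $1/2$. Except with probability $Q^d2^{-m}=o(1)$, every such $Av$ has a coordinate of this kind. The map $z\mapsto z^TA$ is then onto $\mathbb Z_Q^d$, and its kernel in $\mathbb Z^m$ has a dual of minimum length at least $1/4$. In the null case, the same holds for the matrix $(A\mid b)$.

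Draw $z\in\mathbb Z^m$ from the discrete Gaussian of width $\rho=8\sqrt m$. Put $a=z^TA$, and let $Y$ be $z\cdot b$ plus a real Gaussian of width $\rho Q/m^2$, taken modulo $Q$. By (G1) and (G2), the following hold up to distance $O(2^{-m})$.

- In the planted case, $a$ is uniform, and $Y-a\cdot s$ is an independent real Gaussian modulo $Q$. Its width is at most $Q/d$ and is determined by $|e|^2$.
- In the null case, $(a,z\cdot b)$ is uniform.

We analyze the remaining steps as if these statements were exact.

*A smaller modulus.* Draw $x\in\mathbb Z^d$ from the discrete Gaussian of width $(Q/q)\log d$. Condition on $a+x\equiv0\pmod{Q/q}$, and put $a'=(a+x)q/Q\in\mathbb Z_q^d$. Since $a$ is uniform, the conditioning leaves the distribution of $x$ unchanged, and $a'$ is uniform and independent of $x$.

To implement the conditioning, let $\pi(j)=\Pr[x_i\equiv-j\pmod{Q/q}]$. By Poisson summation, $\pi$ is constant up to a factor $1\pm o(1/d)$. Keep $(a,Y)$ with probability $\prod_i(\pi(a_i)/\max\pi)\ge1/2$, and then draw $x$ from its conditional distribution.

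In the planted case, the error relative to $(Q/q)\,a'\cdot s$ has acquired the term $-x\cdot s$. Add a real Gaussian of width $2d$ to $Y$, and apply (G2) to $\mathbb Z^d$. Up to distance $O(2^{-d})$, the quantity $Y/Q-a'\cdot s/q$ is now a real Gaussian modulo one, independent of $a'$, of width at most
$$3/d+\sqrt d\,(\log d)/q\le\beta/\sqrt2.$$
This width is determined by $|s|^2$ and $|e|^2$. Using the guesses, add another independent Gaussian to bring it to $\beta/\sqrt2$.

*Discrete errors.* Let $\vartheta$ be the density modulo one of the Gaussian of width $\beta/\sqrt2$. Choose $b'$ uniformly in $\mathbb Z_q$, and output $(a',b')$ with probability $\vartheta(Y/Q-b'/q)/\vartheta(0)$. After any rejection, start again from the first step. The present step accepts with probability at least $1/(2q)$, because $\beta q$ is large.

In the planted case with correct guesses, the probability of $(a',b')$ is proportional to $(\vartheta*\vartheta)((b'-a'\cdot s)/q)$, and hence to $\psi((b'-a'\cdot s)/q)$. In the null case, $Y/Q$ is independent of $a'$ and its distribution is invariant under shifts by $1/q$, so $(a',b')$ is uniform.

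Conditioning on acceptance multiplies the accumulated statistical distance by $O(q)$. Since $q\le d$, the total is $O(d2^{-d})$. ■
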